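# Top-k Identification with Drifting Biased LLM Judges via Interlacing Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Human anchors can calibrate a biased LLM judge, but the judge may change before the evaluation ends. We ask what such drift costs in the Gaussian factor-bias model of top-k identification. For any known linear or Gaussian drift model of effective dimension $d$, some sequence of $n$ judge queries is as informative as $(\sqrt{n-d}-\sqrt N)_+^2$ stationary queries in any prescribed proportions over the $N$ arms. The bound holds for all quality contrasts at once and is asymptotically sharp. Drift that adds $\rho<1$ dimensions per query therefore costs no more than raising the judge price by a factor $1/(1-\rho)$, and it requires no additional human labels. A lower bound shows that this factor cannot be improved in general. Schedules that keep the optimal stationary query frequencies can lose an unbounded factor of judge information. With $r$ bias features, an online rule loses $r$ queries per announced update, whereas a silent update can cost $(N-1)/2$.

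## 1 Introduction

LLM judges score models cheaply, and a few human anchors can remove a preference that all judges share. Xie et al. [15] priced this calibration. When judge bias is linear in $r$ known features, their anchor-leverage constant $T^*$ describes the leading cost of certifying the top $k$ models. Their analysis holds the judges fixed, and they recommend recalibrating or restarting after a provider changes them.

Suppose that a judge's taste for verbosity changes every ten queries. Scores from different periods then carry different biases, and buying new anchors for each period would remove the saving. Yet model qualities have not changed, so scoring a previously seen model reveals something about the new bias. This suggests the question:

*How many extra judge queries and human labels are needed to certify the top-k when the judge bias drifts during the run?*

The number of bias parameters now grows with the number of queries, and they need not be consistently estimable. They also interact with the features of the queried arm.

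**Main results.** First, we show that drift costs at most its effective dimension in judge queries, up to a sharp rounding term, and we give an online rule for announced updates (Section 4). Second, we prove cost lower bounds for fixed sessions and for silent updates (Section 5). Third, we give a $\delta$-PAC algorithm whose leading cost is at most $T^*$ evaluated at the judge price $c_J/(1-\rho)$ (Section 6). This matches the session lower bound as the roster grows. In the verbosity example, the leading cost rises by a factor of at most $10/9$, however large the changes are.

**Roadmap.** Profiling out the drift leaves a Schur complement, and an interlacing argument controls its smallest eigenvalue. This converts any stationary allocation into a schedule for drifting judges. Proofs appear in Appendices A–C.

## 2 Related Work

**Identification under shifts.** Srisawad et al. [14] study announced shifts that move all arms equally, which is the case of one constant feature. They prove consistency of estimated differences when the number of shifts is sublinear. Semiparametric bandits remove an arm-independent shift by randomization [6]. Our shifts depend on the arm, may be unbounded, and may occur at a linear rate.

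**Changing LLM judges.** Recent work uses anchors to attribute drift [9], tests compatibility between judge versions [17], and models proxies that improve with use [10]. We ask how to order queries so that certification continues through the changes.

**Experimental design.** The loss of one observation per block is classical for additive block effects [16]. Rosa and Harman [13] characterize optimal fractional designs under general additive nuisance effects and round them heuristically. Our guarantee concerns exact designs and allows the nuisance to interact with the treatment.

**Interlacing polynomials.** Our main tool is the method of Marcus, Spielman, and Srivastava [11, 12], which has also been applied to projection residuals [2]. The closest result is due to Lau, Wang, and Zhou [8]. They round an $m$-dimensional design to $n$ measurements with the spectral guarantee $(\sqrt n-\sqrt{m-1})^2$. Counting drift coordinates as ordinary parameters in that bound would retain a fraction $(1-\sqrt\rho)^2$ of the information, and would require the freedom to reuse time slots. We retain $1-\rho$ with one query per slot. Our determinant weighting and reverse deletion draw on ideas from volume sampling [3].

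## 3 Problem Setup

**Model and notation.** We use the model of [15] with time-dependent loadings. There are $N$ arms with qualities $\mu\in\mathbb R^N$. The known feature matrix $\Phi$ has rows $\phi_i^\top$ and full column rank $r<N$. A human query to arm $i$ costs $c_h$ and returns $\mu_i+\mathcal N(0,\sigma_h^2)$. The $t$th judge query, made to arm $i_t$, costs $c_J$ and returns

$$X_t=\mu_{i_t}\mathbf 1+W_t\phi_{i_t}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma).$$

All noises are independent, and $\Sigma\succ0$ and $\sigma_h$ are known. Put $\tau=\mathbf 1^\top\Sigma^{-1}\mathbf 1$. Our procedures use only the aggregate

$$Z_t=\mathbf 1^\top\Sigma^{-1}X_t/\tau=\mu_{i_t}+\phi_{i_t}^\top v_t+\mathcal N(0,1/\tau),\qquad v_t=W_t^\top\Sigma^{-1}\mathbf 1/\tau .$$

**Stationary benchmark.** For judge counts $u$ and human counts $h$ in $\mathbb R_+^N$, define symmetric matrices by

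$$x^\top R(u)x=\min_{v\in\mathbb R^r}\sum_i u_i(x_i-\phi_i^\top v)^2,\qquad \mathcal I(u,h)=\tau R(u)+\operatorname{diag}(h)/\sigma_h^2 .$$

The map $R$ is homogeneous, monotone, and superadditive. A boundary pair $(p,q)$ has $p$ inside the top $k$ and $q$ outside. Write $\Delta_{pq}=\mu_p-\mu_q$ and $e_{pq}=e_p-e_q$. After rescaling, the constant of [15, Theorem 5 and Eq. (13)] is

$$T^*(\mu;c_J,c_h)=\min\Big\{c_J\|u\|_1+c_h\|h\|_1:\ e_{pq}^\top\mathcal I(u,h)^\dagger e_{pq}\le\Delta_{pq}^2/2\ \text{ for all boundary pairs}\Big\}.\tag{1}$$

The quadratic form is $+\infty$ outside the range of $\mathcal I$.

**Drift.** A drift model specifies, for each horizon $n$, known matrices $H_1,\dots,H_n\in\mathbb R^{r\times D}$ and $\Lambda\succeq0$ with $v_t=H_t\theta$. Here $\theta$ is an arbitrary vector in $\ker\Lambda$ plus an independent $\mathcal N(0,(\tau\Lambda)^\dagger)$ vector. A *schedule* $s=(i_1,\dots,i_n)$ has profiled information $R_s$, where

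$$x^\top R_sx=\min_\theta\Big\{\sum_{t=1}^n(x_{i_t}-\phi_{i_t}^\top H_t\theta)^2+\theta^\top\Lambda\theta\Big\}.$$

For a probability vector $w$ on the arms, let $\Psi_w=\sum_iw_i\phi_i\phi_i^\top$, $A_t=H_t^\top\Psi_wH_t$, and $A=\sum_tA_t$. The *effective dimension* and the *drift rate* are

$$d_n(w)=\operatorname{tr}\big[A(A+\Lambda)^\dagger\big],\qquad \rho=\limsup_{n\to\infty}\ \sup_w d_n(w)/n .$$

Table 1: Drift models and their effective dimensions (Appendix A.4).

| Drift of $v_t$ | Upper bound on $d_n(w)$ |
|---|---|
| None | $r$ |
| Arbitrary combination of $g$ known time profiles | $rg$ |
| Arbitrary new value in each session of $b$ queries | $r\lceil n/b\rceil$ |
| Random walk with increments $\mathcal N(0,Q)$, $Q\succ0$ | $r+\frac n2\sqrt{r\tau\max_i\phi_i^\top Q\phi_i}$ |

**Goal.** A procedure is $\delta$-PAC if it errs with probability at most $\delta$ for every $\mu$ and every value of the arbitrary part of the drift. Let $\overline C_\delta(\mu)$ be the supremum of its expected cost over that part.

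**Assumption 1.** All boundary gaps are positive. Every constant path $v_t\equiv v$ is generated by some $\theta\in\ker\Lambda$.

The second condition says that the baseline bias is unknown, as in the stationary model.

## 4 Information: Drift Dimension and Query Order

### 4.1 Known drift models

**Theorem 2 (Drift costs its dimension).** *Under Assumption 1, let $w$ be a probability vector, $m=\operatorname{rank}R(w)\ge1$, and $d=d_n(w)$. If $n-d>m-1$, some schedule of length $n$ satisfies*

$$R_s\succeq\big(\sqrt{n-d}-\sqrt{m-1}\big)^2R(w).\tag{2}$$

No conditioning or leverage assumption is made on the features or the drift. In particular, the drift may consume almost all of the $n$ observations.

**Corollary 3 (No additional anchors).** *Take any stationary design $(u,h)$ with $u\neq0$, and put $w=u/\|u\|_1$. If*

$$n\ge d_n(w)+\big(\sqrt{\|u\|_1}+\sqrt N\big)^2,$$

*some schedule of length $n$ has $R_s\succeq R(u)$. With the same human counts $h$, every contrast estimable in the stationary design is then estimable under drift with no greater variance.*

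The right side of (2) is the lower edge of a Marchenko–Pastur law, and it cannot be improved.

**Theorem 4 (Sharpness).** *Fix $\gamma>1$ and $\epsilon>0$. Let $\Phi=\mathbf 1$, let $w$ be uniform, and let $n=\lfloor N^{3/2}\rfloor$. For all large $N$, there is a drift model with $\Lambda=0$ and $n-d=\lfloor\gamma N\rfloor$ in which no schedule satisfies (2) with its right side multiplied by $1+\epsilon$.*

The schedule in Theorem 2 reproduces the information of $w$. It may have to depart from the frequencies of $w$ to do so.

**Example 5 (A verbose reference arm).** Let $N=2$ and $\Phi=(1,a)^\top$ with $0<a<1$. Then

$$x^\top R(u)x=\frac{(ax_1-x_2)^2}{a^2/u_1+1/u_2}.$$

The best stationary split of $n$ judge queries is $u_1:u_2=a:1$, which gives coefficient $n/(1+a)^2$. Now let the bias change every $b\ge2$ queries. A session contributes zero if it omits arm 1, and at most $b$ otherwise. Every schedule with the stationary frequencies thus has coefficient at most $abn$, a vanishing fraction as $a\to0$. Querying arm 1 once per session retains a fraction tending to $(b-1)/b$.

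### 4.2 Announced updates

Suppose instead that the loadings are arbitrary but constant within each *version*. Before each judge query, the evaluator learns whether a new version has begun. The provider may react to earlier judge queries, but does not see scores or labels. Here $R_s$ is the sum of $R(\cdot)$ over the count vectors of the versions.

**Theorem 6 (Online schedule).** *Let $w_{\min}=\min_iw_i>0$, and let $\ell\ge1$ be an integer. There is a deterministic online rule, with time per query polynomial in $N$ and $\ell$, that has the following guarantee. For every $n$, if the first $n$ queries meet $V$ versions, then*

$$R_s\succeq\Big[n-rV-\frac{(N+r)n}{\ell}-\frac{\sqrt{2n(\ell+N)}}{w_{\min}}\Big]R(w).\tag{3}$$

For fixed $w$ and $\ell\asymp n^{1/3}$, the loss is $rV+O(n^{2/3})$. If a version tag arrives only with the response, discard the first response of each new version. The retained queries follow the protocol above, so the loss is $r+1$ per update. This remains true when the provider sees the pending query before deciding to update.

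## 5 Cost Lower Bounds

In this section, every $r$ rows of $\Phi$ are linearly independent.

### 5.1 Sessions of fixed length

**Theorem 7 (The price increase is necessary).** *Consider sessions of length $b>r$, with $k=1$ and $\mu=\Delta e_1$ for $\Delta>0$. Every $\delta$-PAC procedure satisfies*

$$\overline C_\delta(\mu)\ge\frac{2(N-1)}{\Delta^2}\min\Big\{\frac{c_J}{\tau(1-r/b)},\,c_h\sigma_h^2\Big\}\log\frac1{2.4\delta}.\tag{4}$$

*The coefficient of the logarithm is at least*

$$\big(1-O(N^{-1/2})\big)\,T^*\big(\mu;\,c_J/(1-r/b),\,c_h\big),$$

*uniformly in $\Phi$ and $\Delta$. If $b\le r$, then for every $\mu$ and $k$ the human-only bound $\overline C_\delta(\mu)\ge T^*(\mu;\infty,c_h)\log(1/(2.4\delta))$ holds.*

Judges are therefore useless in sessions of $r$ queries. In sessions of $r+1$ queries, Theorem 2 already recovers a fraction $1/(r+1)$ of their information.

### 5.2 Silent updates

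**Theorem 8 (Silence costs a factor of the roster).** *Let $k=1$ and $\mu=\Delta e_1$. Suppose the provider may make $U=\lfloor\zeta\log(1/\delta)\rfloor$ unannounced updates, each after seeing the pending query. Even when no update occurs, the cost $C$ of any $\delta$-PAC family satisfies*

$$\liminf_{\delta\to0}\frac{\mathbb E C}{\log(1/\delta)}\ge(N-1)\min\Big\{c_J\Big(\frac2{\tau\Delta^2}+\frac\zeta2\Big),\ \frac{2c_h\sigma_h^2}{\Delta^2}\Big\}.$$

Each permitted silent update adds $(N-1)/2$ judge queries to this bound, until human labeling becomes cheaper. Against the same provider, version tags limit the loss to $r+1$ queries per update.

## 6 Algorithm: Plan, Schedule, and Verify

Algorithm 1 follows the explore-then-verify pattern [4]. It plans with the stationary program at an adjusted judge price, and then converts that plan into a schedule.

**Algorithm 1** Plan, Schedule, and Verify

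1. Set $L=\log(2/\delta)$ and $\eta=L^{-1/6}$. Collect $\lceil\sqrt L\rceil$ human labels per arm, with mean vector $\tilde\mu$.
2. Let $(u,h)$ attain $T^*(\tilde\mu;c_J/(1-\rho),c_h)$. Set $u^+=L((1+\eta)u+\eta\mathbf 1)$ and $h^+=\lceil(1+\eta)Lh\rceil+\mathbf 1$.
3. Collect $h^+$ fresh labels and run a schedule with $R_s\succeq R(u^+)$.
   - For a known drift model, use a shortest such schedule.
   - For announced updates, run Theorem 6 with $w\propto u^+$ and $\ell=\lceil L^{1/3}\rceil$ until the inequality holds.
   - Go to step 6 if the cost of this step would exceed $L^2$.
4. From the data of step 3, compute the estimate $\hat\mu$ of Appendix A.3 and $\mathcal I_s=\tau R_s+\operatorname{diag}(h^+)/\sigma_h^2$.
5. Return the top $k$ of $\tilde\mu$ if each of its boundary pairs satisfies $e_{pq}^\top\hat\mu>(2L\,e_{pq}^\top\mathcal I_s^{-1}e_{pq})^{1/2}$.
6. Otherwise, return the answer of the human-only procedure in Appendix C.

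**Theorem 9 (Upper bound on expected cost).** *Assume either a known drift model with rate $\rho<1$, or announced updates with at most $\beta n+o(n)$ versions in the first $n$ queries and $\rho:=r\beta<1$. Under Assumption 1, Algorithm 1 is $\delta$-PAC and*

$$\limsup_{\delta\to0}\frac{\overline C_\delta(\mu)}{\log(1/\delta)}\le T^*\Big(\mu;\frac{c_J}{1-\rho},c_h\Big)\le\frac{T^*(\mu;c_J,c_h)}{1-\rho}.$$

*For announced updates, correctness holds even if the assumed update rate is wrong.*

Drift of sublinear dimension is thus free to leading order. The proof requires neither a tracking lemma nor uniqueness of the optimal allocation.

## 7 Discussion and Limitations

A change of judge does not invalidate the human labels already collected. The evaluator can connect versions through judge queries alone, provided those queries are scheduled for that purpose.

**Scope of optimality.** Theorems 4 and 7 establish sharpness on families of instances. We do not claim that Theorem 9 is optimal on every instance. Repeated feature vectors, for example, allow informative sessions shorter than $r+1$.

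**Computation.** Theorem 2 is an existence result, and we have no polynomial-time construction for general drift models. Theorem 6 is constructive and covers fixed sessions.

**Modeling assumptions.** Qualities are constant, while features and noise covariances are known. For Gaussian drift, the error probability averages over the drift. Theorem 8 uses a provider that reacts to queries. The cost of silent updates at times fixed in advance is not determined here. We report no experiments.

## A Proofs of the Scheduling Bounds

### A.1 Polynomial tools

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use four known facts, with signs reversed where needed. The first three are in [11], and the fourth is [12, Lemma 4.3].

- **(F1)** If $B_j\succeq0$, then $\det(\sum_jz_jB_j)$ is stable or zero. This property is preserved by $1+\partial_{z_j}$ and by setting a variable to a real number.
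- **(F2)** For a square matrix $B$ and independent finitely supported vectors $g_t$,
$$\mathbb E\det\Big(B+\sum_tg_tg_t^\top\Big)=\prod_t(1+\partial_{y_t})\det\Big(B+\sum_ty_t\,\mathbb Eg_tg_t^\top\Big)\Big|_{y=0}.$$
- **(F3)** Take finitely many polynomials of equal degree with positive leading coefficients, all of whose convex combinations are real-rooted. For each convex combination, one of the polynomials has largest root at most that of the combination.
- **(F4)** For real-rooted $f$ and $\alpha>0$, let $M_\alpha(f)$ be the largest root of $f-\alpha f'$. For $\kappa>0$, the polynomial $f+\kappa f'$ is real-rooted and $M_\alpha(f+\kappa f')\le M_\alpha(f)-\kappa\alpha/(\kappa+\alpha)$.

The next lemma connects expected determinants to the effective dimension.

**Lemma 10.** *Let $\psi_1,\dots,\psi_n\in\mathbb R^D$ be independent and finitely supported, with $\mathbb E\psi_t\psi_t^\top=A_t$ and $A=\sum_tA_t$. Put $P(z)=\mathbb E\det(zI+\sum_t\psi_t\psi_t^\top)$. Then*

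$$P'(1)/P(1)\ge\operatorname{tr}(I+A)^{-1}.$$

*Proof.* Let $f(z,y)$ be stable, with nonnegative coefficients and $f(1,0)>0$. We first show that

$$\partial_z\log(f+\partial_yf)(1,0)\ge\partial_z\log f(1,1).\tag{5}$$

Put $\chi(y)=\partial_zf(1,y)/f(1,y)$. The roots of $f(1,\cdot)$ are real and negative. When $\operatorname{Im}y>0$, the roots of $f(\cdot,y)$ lie in the closed lower half-plane, so $\operatorname{Im}\chi(y)\le0$. A real rational function with this property has the form

$$\chi(y)=a-a'y+\sum_j\frac{\gamma_j}{y+b_j},\qquad a',\gamma_j\ge0.$$

Each $-b_j$ is a root of $f(1,\cdot)$. Since $\chi\ge0$ on $[0,\infty)$, we have $a'=0$. Moreover, $\sigma:=\partial_yf(1,0)/f(1,0)\ge1/b_j$ for every $j$. The left side of (5) is therefore

$$\chi(0)+\frac{\chi'(0)}{1+\sigma}\ge a+\sum_j\Big(\frac{\gamma_j}{b_j}-\frac{\gamma_j}{b_j(b_j+1)}\Big)=\chi(1),$$

which proves (5).

Now let $P_t(z;y)=\prod_{l\le t}(1+\partial_{y_l})\det(zI+\sum_{l=1}^ny_lA_l)$. These polynomials are stable by (F1), and their coefficients are nonnegative. For $t=1,\dots,n$, apply (5) to $P_{t-1}$ in the variables $(z,y_t)$, with earlier $y$ variables set to 0 and later ones set to 1. Chaining the inequalities gives

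$$\partial_z\log P_n(1;\mathbf 0)\ge\partial_z\log P_0(1;\mathbf 1)=\operatorname{tr}(I+A)^{-1}.$$

By (F2), $P_n(z;\mathbf 0)=P(z)$. □

### A.2 Proof of Theorem 2

**Removing the gauge.** On the support of $w$, choose a basis of the orthogonal complement of $\operatorname{col}\Phi$ that is orthonormal in the $w$-weighted inner product. Extend it by zeros to $\Xi\in\mathbb R^{N\times m}$, with rows $\xi_i^\top$. Then

$$\sum_iw_i\xi_i\xi_i^\top=I_m,\qquad\sum_iw_i\phi_i\xi_i^\top=0.\tag{6}$$

Every $x$ agrees on the support with some $\Xi y+\Phi v$, and $x^\top R(w)x=\|y\|^2$. For schedules within the support, Assumption 1 gives $x^\top R_sx=y^\top K_sy$, where $K_s=\Xi^\top R_s\Xi$. It suffices to bound $\lambda_{\min}(K_s)$.

Replacing $\Lambda$ by $\Lambda+\epsilon I$ does not increase $d$, and the resulting matrices converge to $K_s$ as $\epsilon\downarrow0$. There are finitely many schedules. We may therefore prove the bound on $K_s$ for $\Lambda\succ0$, and change coordinates so that $\Lambda=I_D$.

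**An interlacing family.** Put $\psi_t=H_t^\top\phi_{i_t}$ and $g_t=(\psi_t,\xi_{i_t})$. Taking a Schur complement gives

$$p_s(z):=\det\Big(\operatorname{diag}(I_D,zI_m)+\sum_tg_tg_t^\top\Big)=\det\Big(I_D+\sum_t\psi_t\psi_t^\top\Big)\det(zI_m+K_s).$$

This polynomial has degree $m$, a positive leading coefficient, and largest root $-\lambda_{\min}(K_s)$. By (F1) and (F2), its expectation is real-rooted under every product distribution of the $i_t$.

Draw the $i_t$ independently from $w$, and fix them one at a time. At each step, a convex combination of the possible conditional expectations is again an expectation under a product distribution. Thus (F3) applies at every step. It yields a schedule for which the largest root of $p_s$ is at most that of $\mathbb Ep_s$.

**The expected polynomial.** By (6), $\mathbb Eg_tg_t^\top=\operatorname{diag}(A_t,I_m)$ at every time $t$. Hence (F2) and the product rule give

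$$\mathbb Ep_s(z)=\prod_t(1+\partial_{y_t})\Big[\det\Big(I+\sum_ty_tA_t\Big)\Big(z+\sum_ty_t\Big)^m\Big]_{y=0}=\sum_{T\subseteq[n]}a_T(1+\partial_z)^{n-|T|}z^m,$$

where $a_T$ is the coefficient of $\prod_{t\in T}y_t$ in the determinant.

The polynomial of Lemma 10 is $P(z)=\sum_Ta_Tz^{D-|T|}$. It is monic and real-rooted, with nonpositive roots. Consequently,

$$\sum_Ta_Tz^{n-|T|}=z^{n-D}P(z)=\prod_{j=1}^n(z+\nu_j),\qquad\nu_j\ge0.$$

Substitute $1+\partial_z$ for $z$. Then $\mathbb Ep_s$ is a positive multiple of

$$f=\prod_{j=1}^n(1+\kappa_j\partial_z)z^m,\qquad\kappa_j=\frac1{1+\nu_j}\in(0,1].$$

Logarithmic differentiation at $z=1$ and Lemma 10 give

$$\sum_j\kappa_j=n-D+\frac{P'(1)}{P(1)}\ge n-D+\operatorname{tr}(I+A)^{-1}=n-d.$$

**The root bound.** Since $M_\alpha(z^m)=m\alpha$, fact (F4) gives $M_\alpha(f)\le m\alpha-(n-d)\alpha/(1+\alpha)$. The point $M_\alpha(f)$ lies above all roots $z_j$ of $f$ and satisfies $\sum_j(M_\alpha(f)-z_j)^{-1}=1/\alpha$. Every root is therefore at most

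$$M_\alpha(f)-\alpha\le(m-1)\alpha-\frac{(n-d)\alpha}{1+\alpha}.$$

Take $1+\alpha=\sqrt{(n-d)/(m-1)}$, or let $\alpha\to\infty$ when $m=1$. The right side becomes $-(\sqrt{n-d}-\sqrt{m-1})^2$. □

### A.3 Estimation and proof of Corollary 3

Fix a schedule $s$ and human counts $h$, and let $Y_{ij}$ denote the labels. Let $(\hat\mu,\hat\theta)$ minimize

$$\tau\sum_t(Z_t-\mu_{i_t}-\phi_{i_t}^\top H_t\theta)^2+\tau\theta^\top\Lambda\theta+\sum_{i,j}(Y_{ij}-\mu_i)^2/\sigma_h^2.$$

The penalty acts as an additional observation $0=\Lambda^{1/2}\theta+\varepsilon_0$. Its noise $\varepsilon_0=-\Lambda^{1/2}\theta$ is $\mathcal N(0,I/\tau)$ on the range of $\Lambda$ and is independent of the other noises.

The least-squares error of an estimable contrast is a linear function of the noises alone. Profiling out $\theta$ leaves the information matrix $\mathcal I_s=\tau R_s+\operatorname{diag}(h)/\sigma_h^2$. Hence

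$$e^\top\hat\mu\sim\mathcal N(e^\top\mu,\ e^\top\mathcal I_s^\dagger e),\qquad e\in\operatorname{range}\mathcal I_s.\tag{7}$$

Under the hypothesis of Corollary 3, Theorem 2 gives $R_s\succeq\|u\|_1R(w)=R(u)$; this is trivial if $R(w)=0$. Thus $\mathcal I_s\succeq\mathcal I(u,h)$, and (7) proves the corollary. □

### A.4 The entries of Table 1

In the first three rows, $\Lambda=0$ and $d_n(w)=\operatorname{rank}A$, which is at most the number of parameters.

For the random walk, take $\theta=(v_1,\dots,v_n)$. Then $A=I_n\otimes\Psi_w$, and $\Lambda$ is the Kronecker product of the path Laplacian with $(\tau Q)^{-1}$. Let $q_j$ be the nonzero eigenvalues of $\tau Q\Psi_w$. Comparison with an integral gives

$$d_n(w)=\sum_j\sum_{l=0}^{n-1}\frac{q_j}{q_j+4\sin^2(\pi l/(2n))}\le r+n\sum_j\sqrt{\frac{q_j}{q_j+4}}\le r+\frac n2\sqrt{r\sum_jq_j}.$$

Finally, $\sum_jq_j=\tau\sum_iw_i\phi_i^\top Q\phi_i$.

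### A.5 Proof of Theorem 6

For a list $B$ of arms, write $R(B)$ for $R$ evaluated at its counts. Matrix inner products are Frobenius inner products.

**Lemma 11 (Reverse deletion).** *Let $\Gamma\succeq0$ and $F(B)=\langle\Gamma,R(B)\rangle$. Any list of length $b>r$ has an entry whose deletion reduces $F$ by at most $F(B)/(b-r)$.*

*Proof.* Write $\Gamma=GG^\top$. Let $G_B$ and $\Phi_B$ contain the rows listed by $B$, with repetitions. Let $\Pi$ project onto $(\operatorname{col}\Phi_B)^\perp$, and let $\hat e_t$ be the rows of $\Pi G_B$. Then $F(B)=\sum_t\|\hat e_t\|^2$ and $\sum_t\Pi_{tt}\ge b-r$.

Deleting entry $t$ is equivalent to adding its indicator as a regressor. When $\Pi_{tt}>0$, this reduces $F$ by $\|\hat e_t\|^2/\Pi_{tt}$. The smallest of these ratios is at most $F(B)/(b-r)$. □

**The rule.** Put $\bar R=\frac\ell{\ell+N}R(w)$. The rule works in blocks and maintains the deficit

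$$\mathcal D=\sum_{\text{past blocks }B}\big[(|B|-r)_+\bar R-R(B)\big].$$

At the start of a block, set $\Gamma=\mathcal D_+$, the positive part of $\mathcal D$. Form a list with $\lceil\ell w_i\rceil$ copies of arm $i$. Its length lies between $\max(\ell,N)$ and $\ell+N$, and its information dominates $\ell R(w)$.

Apply Lemma 11 until $r$ entries remain. Query these entries first, followed by the deleted entries in reverse order of deletion. End the block when the list is exhausted or a new version begins.

**Analysis.** The ratio $F(B)/(|B|-r)$ does not decrease under these deletions while the length exceeds $r$. Every prefix $B$ therefore satisfies

$$\langle\Gamma,R(B)\rangle\ge(|B|-r)_+\langle\Gamma,\bar R\rangle.$$

Wherever the block ends, its increment $E$ to the deficit has $\langle\mathcal D_+,E\rangle\le0$. Also $\|E\|_F^2\le2|B|^2$, because $E$ is a difference of positive semidefinite matrices of trace at most $|B|$.

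We now use Blackwell's potential argument [1]. The norm $\|\mathcal D_+\|_F$ is the distance from $\mathcal D$ to the negative semidefinite cone, so

$$\|(\mathcal D+E)_+\|_F^2\le\|\mathcal D_++E\|_F^2\le\|\mathcal D_+\|_F^2+2|B|^2.$$

After $n$ queries, counting the current block as finished, we obtain $\|\mathcal D_+\|_F^2\le2n(\ell+N)$.

The matrix $\mathcal D$ vanishes on $\operatorname{col}\Phi$. The projector onto the orthogonal complement is $R(\mathbf 1)\preceq R(w)/w_{\min}$. Thus

$$\mathcal D\preceq\sqrt{2n(\ell+N)}\,R(w)/w_{\min}.$$

There are at most $V+n/\ell$ blocks, each within one version. By superadditivity,

$$R_s\succeq\sum_BR(B)\succeq(n-rV-rn/\ell)\bar R-\mathcal D.$$

Replacing $\bar R$ by $R(w)$ costs at most $nN/\ell$ in the coefficient, which gives (3). □

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

We choose the drift space at random and take a union bound over schedules.

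Let $n_0=\lfloor\gamma N\rfloor$, let $G$ be an $n_0\times n$ standard Gaussian matrix, and put $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Allow every drift path in $\ker(G\Pi)$. This space contains the constants and has dimension $d=n-n_0$ almost surely.

Since $n_0=o(n)$, we have $G\Pi G^\top\succeq(1-o(1))nI$ with probability tending to one. Let $E_s$ be the $n\times N$ indicator matrix of a schedule. On this event, for every $s$ and $x$,

$$x^\top R_sx\le(1+o(1))\|G\Pi E_sx\|^2/n.\tag{8}$$

Fix $s$ and a small $\eta>0$. Fewer than $\eta N$ arms occur more than $n/(\eta N)$ times. We can therefore choose a matrix $O$ with $N'=\lfloor(1-2\eta)N\rfloor$ orthonormal columns that vanish on those arms and are orthogonal to $\mathbf 1$. The matrix $\Theta=O^\top E_s^\top\Pi E_sO$ satisfies

$$\|\Theta\|\le n/(\eta N),\qquad\operatorname{tr}\Theta\le n.$$

Moreover, $G\Pi E_sO$ has the law of $G_0\Theta^{1/2}$, where $G_0$ is an $n_0\times N'$ standard Gaussian matrix.

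Put $j=\lfloor\eta N\rfloor$ and $f(G_0)=\min_{F^\top F=I_j}\|G_0\Theta^{1/2}F\|_F$. With $B=G_0^\top G_0$, the quantity $f^2$ is the sum of the $j$ smallest eigenvalues of $B^{1/2}\Theta B^{1/2}$. Test this matrix on the bottom $j$ eigenvectors of $B$. They are uniformly oriented and independent of the eigenvalues, so

$$\mathbb Ef^2\le\frac{jn}{N'}\,\mathbb E\lambda_j(B),$$

where $\lambda_j$ is the $j$th smallest eigenvalue.

By the Marchenko–Pastur law, $\lambda_j(B)/N$ converges in probability to a constant that tends to $(\sqrt\gamma-1)^2$ as $\eta\to0$. The means also converge, because $\|G_0\|^2/N$ has bounded second moment. For large $N$, it follows that

$$\mathbb Ef\le\sqrt{jn}\,(\sqrt\gamma-1+\epsilon_\eta),\qquad\epsilon_\eta\to0\text{ as }\eta\to0.$$

The function $f$ is $\|\Theta\|^{1/2}$-Lipschitz. Gaussian concentration gives

$$\mathbb P\big(f>\mathbb Ef+\eta\sqrt{jn}\big)\le\exp(-\eta^3jN/2).$$

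There are only $N^n=\exp(o(N^2))$ schedules. Hence, for some $G$ satisfying (8), every schedule has a unit vector $x\perp\mathbf 1$ with

$$x^\top R_sx\le(1+o(1))(\sqrt\gamma-1+\epsilon_\eta+\eta)^2.$$

For this vector, $x^\top R(w)x=1/N$. Since $m=N-1$, the quadratic form on the right of (2) tends to $(\sqrt\gamma-1)^2$. Choosing $\eta$ small proves the theorem. □

### B.2 Proof of Theorem 7

**Change of measure.** Assume $\overline C_\delta(\mu)<\infty$. In each session, independently set $W=\mathbf 1v^\top$ with $v\sim\mathcal N(0,I/(\tau\epsilon))$. The residual $X_t-Z_t\mathbf 1$ is then independent noise with a parameter-free law. The procedure remains $\delta$-PAC under this mixture, and its expected cost is at most $\overline C_\delta(\mu)$.

Compare the mixture laws at $\mu$ and at an alternative $\mu+x$. Given the past, the next score is Gaussian under both laws. The common variance and the difference of means depend only on the arms queried in the current session. The conditional divergences along a session with list $B$ therefore add up to the fixed-design divergence

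$$\frac\tau2\min_v\Big\{\sum_{i\in B}(x_i-\phi_i^\top v)^2+\epsilon\|v\|^2\Big\}.$$

As $\epsilon\to0$, this tends to $\frac\tau2x^\top R(B)x$, uniformly over the finitely many lists of length at most $b$. Let $N_{J_i}$ and $N_{h_i}$ be the final query counts, whose expectations are bounded uniformly in $\epsilon$. The stopped chain rule and data processing, as in [5], give

$$\log\frac1{2.4\delta}\le\frac12\mathbb E\Big[\tau\sum_Bx^\top R(B)x+\sum_i\frac{N_{h_i}x_i^2}{\sigma_h^2}\Big]+o_\epsilon(1).\tag{9}$$

**Counting information.** A list with at most $r$ distinct arms has $R(B)=0$. If $b\le r$, this covers all sessions. Pass to a subsequence along which the expected human counts converge. By (9), the limit divided by $\log(1/(2.4\delta))$ is feasible for (1) with $u=0$. This proves the last claim of the theorem, which is vacuous if the logarithm is not positive.

Now let $b>r$. A list with more than $r$ distinct arms and integer counts $u_i$ satisfies

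$$\operatorname{tr}R(B)=|B|-\sum_iu_i^2\phi_i^\top\Big(\sum_ju_j\phi_j\phi_j^\top\Big)^{-1}\phi_i\le|B|-r\le(1-r/b)|B|,$$

because $u_i^2\ge u_i$. Take $x=\Delta'e_q$ with $\Delta'>\Delta$ in (9), and sum over $q\ne1$:

$$(N-1)\log\frac1{2.4\delta}\le\frac{\Delta'^2}2\sum_i\mathbb E\big[\tau(1-r/b)N_{J_i}+N_{h_i}/\sigma_h^2\big]+o_\epsilon(1).$$

Pricing the two kinds of query, and letting $\epsilon\to0$ and $\Delta'\downarrow\Delta$, gives (4).

**Comparison with $T^*$.** Put $c=c_J/(1-r/b)$. Choose a set $P$ of $r$ rows of $\Phi$ with maximal absolute determinant. By Cramer's rule, $\phi_q=\sum_{j\in P}a_{qj}\phi_j$ with $|a_{qj}|\le1$.

In the stationary model, assign judge precision $\tau u_i=1$ outside $P$ and $\sqrt N$ on $P$. Assign human precision $\sqrt N$ on $P\cup\{1\}$. Estimate the arms in $P\cup\{1\}$ by their human means $\bar Y_i$, and every other arm by

$$\bar Z_q-\sum_{j\in P}a_{qj}(\bar Z_j-\bar Y_j).$$

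Each boundary difference is unbiased with variance at most $1+(2r+3)/\sqrt N$. At judge price $c$, the design costs $Nc/\tau+O(\sqrt N)$.

Alternatively, human precision $\sqrt N$ on arm 1 and precision 1 elsewhere gives variance $1+N^{-1/2}$ at cost $Nc_h\sigma_h^2+O(\sqrt N)$. By the Gauss–Markov theorem, rescaling the cheaper design makes it feasible for (1). Thus

$$T^*(\mu;c,c_h)\le\big(1+O(N^{-1/2})\big)\frac{2N}{\Delta^2}\min\{c/\tau,\ c_h\sigma_h^2\}.$$

The implied constant depends only on $r$, $b$, the prices, and the noise levels. □

### B.3 Proof of Theorem 8

Let the true loading be a constant $W$. Fix $q\ne1$ and $\Delta'>\Delta$. Consider an alternative with qualities $\mu+\Delta'e_q$. Its provider uses

$$W-\Delta'\mathbf 1\phi_q^\top/\|\phi_q\|^2$$

for the first $\lfloor U/2\rfloor$ judge queries to $q$, and uses $W$ at all other times. This takes at most $U$ updates and hides the quality change in those queries.

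Under the true instance, the stopped log-likelihood ratio equals

$$\mathcal K=\frac{\Delta'^2}2\Big[\tau\big(N_{J_q}-\lfloor U/2\rfloor\big)_++N_{h_q}/\sigma_h^2\Big]$$

plus two centered Gaussian random walks, evaluated at the two displayed counts.

Fix $\epsilon\in(0,1/2)$ and put $\mathcal K_0=(1-2\epsilon)\log(1/\delta)$. On $\{\mathcal K\le\mathcal K_0\}$, both counts are $O(\log(1/\delta))$. By Kolmogorov's maximal inequality, the walks then contribute at most $\epsilon\log(1/\delta)$, outside an event of probability $o(1)$. The change of measure of [7] gives

$$\mathbb P(\mathcal K\le\mathcal K_0,\ \text{output arm }1)\le o(1)+\delta^{-(1-\epsilon)}\delta=o(1).$$

Thus $\mathcal K>\mathcal K_0$ with probability tending to one. On this event, let $f$ be the judge term of $\mathcal K$ divided by $\mathcal K_0$, capped at 1. The cost spent on arm $q$ is at least

$$f\,c_J\Big(\frac{2\mathcal K_0}{\tau\Delta'^2}+\lfloor U/2\rfloor\Big)+(1-f)\frac{2c_h\sigma_h^2\mathcal K_0}{\Delta'^2}.$$

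Bound this by the smaller of its values at $f=0$ and $f=1$, and sum over $q\ne1$. Letting $\delta\to0$, then $\epsilon\to0$ and $\Delta'\downarrow\Delta$, completes the proof. □

## C Proof of the Upper Bound

**The human-only procedure.** In round $j\ge1$, collect $n_j=\lceil4^jL\rceil$ fresh labels per arm. Form intervals of radius

$$\sigma_h\sqrt{2\log(2^{j+2}N/\delta)/n_j}.$$

Stop when $k$ intervals lie above all the others. A union bound gives error probability at most $\delta/2$.

Let $\Delta_{\min}$ be the smallest boundary gap. After a number of rounds independent of $\delta$, the radius is below $\Delta_{\min}/4$. Each later round fails to stop with probability at most $2N\exp(-n_j\Delta_{\min}^2/(32\sigma_h^2))$. The expected cost is therefore $O(L)$.

**Correctness.** Condition on the pilot and, for announced updates, on the provider's private randomness. The design in step 3 and the decision to abandon it are then fixed. If the step is completed, (7) applies with $\mathcal I_s\succ0$.

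If the pilot's top-k set is wrong, one of its boundary pairs has $\mu_p<\mu_q$. That pair passes step 5 with probability at most $e^{-L}=\delta/2$. Adding the error probability of step 6 proves that Algorithm 1 is $\delta$-PAC.

**Cost of the scheduled stage.** Let $\mathcal E=\{\|\tilde\mu-\mu\|_\infty\le L^{-1/5}\}$. Then

$$\mathbb P(\mathcal E^c)\le2N\exp\big(-L^{1/10}/(2\sigma_h^2)\big).$$

Write $T_\rho=T^*(\mu;c_J/(1-\rho),c_h)$. On $\mathcal E$ and for large $L$, the pilot has the correct boundary, and each estimated gap is $(1+o(1))$ times the true gap. By homogeneity of (1), the plan $(u,h)$ has value $T_\rho+o(1)$. In particular, $\|u^+\|_1=O(L)$, and $w=u^+/\|u^+\|_1$ has $w_{\min}=\Omega(\eta)$.

The inequality $R_s\succeq R(u^+)$ is reached within

$$\frac{\|u^+\|_1}{1-\rho}+o(L)$$

judge queries. For a known drift model, this follows from Corollary 3 and the definition of $\rho$. For announced updates, it follows from (3), whose last two terms are $O(L^{5/6})$ when $n=O(L)$. On $\mathcal E$, step 3 thus costs at most $LT_\rho+o(L)$ and is not abandoned.

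**Probability of verification.** We have $\mathcal I_s\succeq(1+\eta)L\,\mathcal I(u,h)$. On $\mathcal E$, each threshold in step 5 is therefore at most

$$\frac{\Delta_{pq}+2L^{-1/5}}{\sqrt{1+\eta}}\le\Delta_{pq}-c_0\eta$$

for some constant $c_0>0$ and all large $L$. Each tested estimate has variance $O(1/L)$. Since $\eta^2L\to\infty$, all tests pass with probability $1-o(1)$.

**Expected cost.** The pilot costs $O(\sqrt L)$. On $\mathcal E^c$, step 3 contributes at most $L^2\mathbb P(\mathcal E^c)=o(1)$ in expectation. Step 6 uses fresh labels and is reached with probability $o(1)$, so it contributes $o(L)$. All of these estimates are uniform over the allowed drift. Hence

$$\overline C_\delta(\mu)\le LT_\rho+o(L).$$

Finally, raising one price by a factor $1/(1-\rho)$ raises (1) by at most that factor. This proves Theorem 9. □
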